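# Cooperative Minimum Energy Filters on Reciprocal Networks: Sharp Bounds on the Performance Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the $H_\infty$ level $\gamma^2$ certified by the cooperative estimator design of Zamani and Ugrinovskii with the best level attainable by any network of causal, possibly nonlinear, filters. The nodes exchange full estimates over two-way links with symmetric isotropic noise, and the cost is a weighted sum of the node errors. For plants $\dot x=ax+Bw$ of any dimension, with a scalar $a\ge0$, we show that the published semidefinite program can square the optimal level, even with two nodes. If its weights are allowed to be arbitrary positive definite matrices, the program is within the factor $\kappa=1+q^2=2.687\ldots$ of optimal, where $q\tanh(\pi q/4)=1$. We construct networks showing that this factor cannot be reduced. A network-independent bound, with plant-dependent constants, is also obtained for all plants without imaginary poles, under bounded sensor gains and the identity cost weight.

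## I. Introduction

Distributed $H_\infty$ estimators are usually designed from sufficient conditions in the form of linear matrix inequalities (LMIs) [1]–[6]. In the design of Zamani and Ugrinovskii [1], each node regards its neighbours' errors as disturbances and runs its own minimum energy filter. One semidefinite program then certifies a global attenuation level together with local guarantees. The resulting level is suboptimal. This paper asks how much a better estimator could gain.

The closest designs are [2] and [3], which allow matrix weights on the node errors where the program of [1] uses scalars. None of these three designs comes with a bound on its loss against an optimal estimator. Necessary conditions for observer networks concern detectability [7]. Limits expressed through graph Laplacians are known for linear estimation from relative measurements [8] and for linear consensus [9]. We are not aware of an earlier approximation ratio for the decoupled design against all causal filters that use the same noisy links.

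We consider reciprocal networks that exchange full estimates, and block diagonal cost weights. The disagreement cost used in the example of [1] is therefore not covered. For $A=aI$, $a\ge0$, the results are as follows.

1. With arbitrary positive definite weights, the LMIs of [1] certify at most $\kappa=2.687\ldots$ times the optimal level. This holds for every graph, state dimension and jointly observable collection of sensors (Theorem 1).
2. The constant $\kappa$ is exact, even if the competitor must be a consensus observer with constant gains (Theorem 3).
3. With unit link and cost weights and bounded degrees, the program as published certifies a level of order at most $(1+\gamma_{\rm opt}^2)^2$, where $\gamma_{\rm opt}^2$ is the optimal level (Theorem 4). A two-node example attains this order.

Theorem 2 extends the first result, with plant-dependent constants and the restrictions stated above, to plants without imaginary poles.

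The main new tool is a sharp matrix inequality. It compares the distance between the square roots of two error covariances with what positive link weights can extract from the two directions of a link. It is a one-sided relative of the Araki–Yamagami inequality [10], and its proof uses the method of positive definite functions [11]. Three other ideas are borrowed. The lower bound is an indistinguishability argument of the kind used in clock synchronization [12]. The extremal networks discretize a homogeneous space, as in [13]. The competing observer signals through its estimate, a familiar device in decentralized control; see, e.g., [14].

*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|z\|_X^2=z'Xz$, and $\|\cdot\|_2$ is the $\mathcal L_2[0,\infty)$ norm. A quadratic form is applied to a matrix by summing over its columns. We write $|Z|=(ZZ')^{1/2}$. Functions of symmetric matrices, such as $\min(\Theta,1)$ and the positive and negative parts $\Lambda_\pm\ge0$, act on eigenvalues. Throughout, $q=1.2988\ldots$ is the positive root of $q\tanh(\pi q/4)=1$, and $\kappa=1+q^2$.

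## II. Problem Formulation and Preliminaries

### A. The plant and the admissible estimators

The plant has state $x\in\mathbb R^n$ and is observed by $N\ge2$ nodes:

$$\dot x=Ax+Bw,\qquad y_i=C_ix+D_iv_i,\qquad c_{ij}=\hat x_j+g_{ij}^{-1/2}\epsilon_{ij},\quad (i,j)\in\mathbf E. \tag{1}$$

Here $c_{ij}$ is the message that node $i$ receives from node $j$, and $E_i=D_iD_i'>0$. Put $S_i=C_i'E_i^{-1}C_i$ and $e_i=\hat x_i-x$.

The graph is connected, has no self-loops, and is *reciprocal*: if $(i,j)\in\mathbf E$, then $(j,i)\in\mathbf E$ and $g_{ij}=g_{ji}>0$. Sums over $\mathbf E$ count both directions, and $\sum_j$ runs over the neighbours of $i$. The cost weight is $P=\operatorname{diag}[P_1,\dots,P_N]\ne0$, with $P_i\ge0$. These assumptions hold throughout.

An estimator is *admissible* if each $\hat x_i$ is a causal function of $y_i$ and the $c_{ij}$, and the interconnection has a unique square-integrable solution on every finite interval. No linearity, time invariance or bound on memory is required. Following [1], the estimator *attains the level* $\gamma^2$ if it has the following properties.

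**P1.** For every $x(0)=x_0$, the disturbance-free errors $e_i(t)$ tend to zero.

**P2.** For some fixed $\xi_i$ and $\mathcal X_i\ge0$, all $x_0$ and all $\mathcal L_2$ disturbances,

$$\int_0^\infty\|e\|_P^2dt\le\gamma^2\sum_i\Big(\|x_0-\xi_i\|^2_{\mathcal X_i}+\|w\|_2^2+\|v_i\|_2^2+\sum_j\|\epsilon_{ij}\|_2^2\Big).$$

The designer may choose the $\mathcal X_i$. The infimum of the attainable levels is denoted $\gamma_{\rm opt}^2$.

### B. Three decoupled designs

Consider the following conditions on symmetric matrices $Y_i,M_i,U_{ij}>0$:

$$A'Y_i+Y_iA+Y_iBB'Y_i+M_i<S_i+\sum_jg_{ij}U_{ij}, \tag{2}$$

$$\sum_i\|z_i\|_{M_i}^2+\sum_{\mathbf E}g_{ij}\big(z_i'U_{ij}(z_i-2z_j)-\|U_{ij}z_i\|^2\big)>\gamma^{-2}\|z\|_P^2\quad\forall z\ne0. \tag{3}$$

By Schur complements these are LMIs. We denote the infimum of the feasible values of $\gamma$ by

- $\gamma_+$, if there are no further constraints;
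- $\gamma_{\rm b}$, if $U_{ij}<I$ is required;
- $\gamma_{\rm s}$, if $U_{ij}<I$ and $M_i=r_iI$ with scalars $r_i$ are required.

The program of [1, Sec. IV] has the optimal level $\gamma_{\rm s}^2$. To see this, substitute $W_{ij}=I$, $G_{ij}=g_{ij}^{-1}I$, $\Upsilon_{ij}=g_{ij}U_{ij}$ and $r_i=\bar\gamma_i^{-2}+\sum_j\tau_{ij}$ there. Its constraints become (2), (3), with $BB'$ multiplied by $(1-\sum_j\tau_{ij})^{-1}$. This factor does not change the infimum, because the inequalities are strict and the multipliers $\tau_{ij}>0$ may be arbitrarily small.

The constraint $U_{ij}<I$ says that $\Upsilon_{ij}^{-1}$ equals $G_{ij}$ plus a positive definite belief about the neighbour's error. Thus $\gamma_{\rm b}$ corresponds to the matrix weights of [2], [3] with optimized beliefs. For $\gamma_+$, any positive definite weight may be placed on a neighbour's residual.

**Lemma 1.** *If (2), (3) hold, then the observers*

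$$\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)+\sum_jK_{ij}(c_{ij}-\hat x_i),\qquad \hat x_i(0)=\xi_i, \tag{4}$$

*with $L_i=Y_i^{-1}C_i'E_i^{-1}$ and $K_{ij}=g_{ij}Y_i^{-1}U_{ij}$ attain the level $\gamma^2$. Hence $\gamma_{\rm opt}\le\gamma_+\le\gamma_{\rm b}\le\gamma_{\rm s}$.*

*Proof.* Completing the squares in $w,v_i,\epsilon_{ij}$ and using (2) gives

$$\frac d{dt}\|e_i\|_{Y_i}^2\le-\|e_i\|_{M_i}^2-\sum_jg_{ij}\big(e_i'U_{ij}(e_i-2e_j)-\|U_{ij}e_i\|^2\big)+\|w\|^2+\|v_i\|^2+\sum_j\|\epsilon_{ij}\|^2 .$$

Summing over $i$ and applying (3) yields P1, and P2 with $\mathcal X_i=Y_i$. ∎

All three designs retain the conditional local guarantee P3 of [1]. Indeed, (2) makes $A-L_iC_i-\sum_jK_{ij}$ Hurwitz, so $e_i$ has finite gain from the local disturbances and the neighbours' errors. If the matrices $\bar Z_{ij}$ in the integral quadratic constraint of [1] are small enough, the neighbours' contribution is absorbed into the left-hand side. We do not optimize these local constants.

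### C. The performance loss problem

**Problem 1.** Determine how large $\gamma_+$, $\gamma_{\rm b}$ and $\gamma_{\rm s}$ can be relative to $\gamma_{\rm opt}$.

The comparison uses the quadratic forms

$$\mathcal E(z)=\sum_i\|z_i\|_{S_i}^2+\sum_{\mathbf E}g_{ij}\|z_i-z_j\|^2,\qquad 
\mathcal E_U(z)=\mathcal E(z)-\sum_{\mathbf E}g_{ij}\|z_i-z_j-U_{ij}z_i\|^2 .$$

If $\sum_iS_i>0$, then $\mathcal E$ is positive definite, and we set

$$\gamma_0^2=\max_{z\ne0}\|z\|_P^2/\mathcal E(z).$$

**Lemma 2.** *Fix $U_{ij}>0$. If*

$$\mathcal E_U(z)>\gamma^{-2}\|z\|_P^2\quad\forall z\neq0, \tag{5}$$

*then (2), (3) are feasible, for every $A$ and $B$. If $A=aI$ with $a\ge0$, the converse holds.*

*Proof.* For $M_i=S_i+\sum_jg_{ij}U_{ij}$, the left-hand side of (3) equals $\mathcal E_U(z)$. Given (5), decrease this $M_i$ slightly and take $Y_i$ small. Conversely, if $A=aI$ with $a\ge 0$, then (2) forces $M_i<S_i+\sum_jg_{ij}U_{ij}$. ∎

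## III. Near-Optimality of Minimum Energy Filtering with Matrix Weights

We begin with a restriction on all admissible estimators. The disturbances can make every node see a different disturbance-free run, and $\mathcal E$ measures the energy needed to do so.

**Lemma 3.** *Suppose an admissible estimator attains the level $\gamma^2$. Let $z_i(t)=e^{At}z_i(0)$, and let $e^{[i]}$ be the stacked error in the disturbance-free run with $x_0=z_i(0)$. Then*

$$\Big(\int_0^T\|z\|_P^2dt\Big)^{1/2}\le\gamma\Big(\int_0^T\mathcal E(z)\,dt\Big)^{1/2}+K\Big(1+\sum_i\|e^{[i]}\|_{\mathcal L_2[0,T]}\Big), \tag{6}$$

*where $K$ does not depend on $z$ or $T$.*

*Proof.* Let $\hat x_j^{[i]}=z_i+e_j^{[i]}$ be the estimate of node $j$ in the $i$th run. Consider a new run with $x_0=0$, $w=0$ and

$$v_i=D_i'E_i^{-1}C_iz_i,\qquad \epsilon_{ij}=g_{ij}^{1/2}\big(\hat x_j^{[i]}-\hat x_j^{[j]}\big)$$

on $[0,T]$, with zero disturbances afterwards. If every node $j$ outputs $\hat x_j^{[j]}$, then node $i$ receives $y_i=C_iz_i$ and $c_{ij}=\hat x_j^{[i]}$. These are its inputs in the $i$th run, so it outputs $\hat x_i^{[i]}$. By uniqueness, $e_i=z_i+e_i^{[i]}$ on $[0,T]$.

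Moreover, $\|v_i\|^2=\|z_i\|_{S_i}^2$ and $\epsilon_{ij}=g_{ij}^{1/2}(z_i-z_j+e_j^{[i]}-e_j^{[j]})$. Now (6) follows from P2 and the triangle inequality. ∎

Next we establish the matrix inequality behind the constant $\kappa$. For $X>0$ and a symmetric $\Delta$, choose an orthonormal basis in which $X=\operatorname{diag}[\sigma_k^2]$, $\sigma_k>0$, and define

$$\mathsf b_X(\Delta)=\sum_{k,l}\frac{\Delta_{kl}^2}{2(\sigma_k^2+\sigma_l^2)},\qquad 
\mathsf h_X(\Delta)=\sum_{k,l}\frac{\Delta_{kl}^2}{(\sigma_k+\sigma_l)^2},\qquad 
\psi_X(\Delta)=\max_{U\ge0}\operatorname{tr}(U\Delta-UXU).$$

The form $\mathsf h_X(\Delta)$ is the squared norm of the derivative of $X^{1/2}$ in the direction $\Delta$. The form $\mathsf b_X(\Delta)$ is the maximum of $\operatorname{tr}(U\Delta-UXU)$ over all symmetric $U$. It follows that

$$\psi_X(\Delta)=\min_{R\ge0}\mathsf b_X(\Delta+R). \tag{7}$$

Indeed, "$\le$" holds because $\operatorname{tr}UR\ge0$. Equality follows from the optimality conditions $XU+UX=\Delta+R$, $R\ge0$, $\operatorname{tr}UR=0$.

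**Lemma 4.** *For all $X>0$ and all symmetric $\Delta$,*
$$\mathsf h_X(\Delta)\le\frac\kappa2\big(\psi_X(\Delta)+\psi_X(-\Delta)\big).$$

*Proof.* By (7), it suffices to show that

$$F=\mathsf b_X(\Delta+R)+\mathsf b_X(\Delta-\bar R)-\tfrac2\kappa\mathsf h_X(\Delta)\ge0\qquad\text{for all }R,\bar R\ge0. \tag{8}$$

Write $\sigma_k=e^{t_k}$. Let $\delta_{kl},r_{kl},\bar r_{kl}$ be the entries of $\Delta,R,\bar R$ divided by $2\sqrt{\sigma_k\sigma_l}$. The matrices $[r_{kl}]$ and $[\bar r_{kl}]$ are positive semidefinite. Introduce

$$b(t)=\frac1{\cosh t},\qquad h(t)=\frac2{1+\cosh t},\qquad p(t)=\frac2{\kappa+(\kappa-2)\cosh t}.$$

A direct calculation gives $2b-2h/\kappa=2b^2/(b+p)$. Hence the contribution of the entry $(k,l)$ to $F$ is

$$b(\delta+r)^2+b(\delta-\bar r)^2-\frac{2h}\kappa\delta^2
=\frac{2b^2}{b+p}\Big(\delta+\frac{b+p}{2b}(r-\bar r)\Big)^2+\frac{b-p}2(r^2+\bar r^2)+(b+p)r\bar r, \tag{9}$$

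where the functions are evaluated at $t_k-t_l$.

We use the standard integral [15, 3.983]

$$\int_{\mathbb R}\frac{\cos\omega t\;dt}{\cosh t+\cosh t_0}=\frac{2\pi\sin\omega t_0}{\sinh t_0\,\sinh\pi\omega}.$$

For $p$ we have $\cosh t_0=(q^2+1)/(q^2-1)$. Thus $t_0=\ln\frac{q+1}{q-1}$, which equals $\pi q/2$ by the definition of $q$. The Fourier transforms of $b$ and $p$ are therefore

$$\hat b(\omega)=\frac{\pi}{\cosh(\pi\omega/2)}=\frac{2\pi\sinh(\pi\omega/2)}{\sinh\pi\omega},\qquad \hat p(\omega)=\frac{2\pi\sin(\pi q\omega/2)}{q\sinh\pi\omega}. \tag{10}$$

Since $|\sin qu|\le q\sinh|u|$, we have $|\hat p|\le\hat b$. Both matrices $[(b\pm p)(t_k-t_l)]$ are then positive semidefinite. By the Schur product theorem, each of the last two terms in (9) has a nonnegative sum over $k,l$. ∎

To pass from derivatives to finite differences, let $Z_0,Z_1$ be matrices of equal size with $n$ rows, put $V=Z_0-Z_1$, and define

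$$\phi(Z_0,Z_1)=\sup_{U\ge0}\big(\|V\|^2-\|V-UZ_0\|^2\big).$$

Let $\phi_{\rm b}$ be the same supremum over $0\le U\le I$.

**Lemma 5.** *For all $Z_0,Z_1$,*

$$\big\||Z_0|-|Z_1|\big\|^2\le\tfrac\kappa2\big(\phi(Z_0,Z_1)+\phi(Z_1,Z_0)\big), \tag{11}$$

$$\big\||Z_0|-|Z_1|\big\|^2\le2\big(\phi_{\rm b}(Z_0,Z_1)+\phi_{\rm b}(Z_1,Z_0)\big). \tag{12}$$

*Proof.* Appending the columns $\varepsilon I$ to both matrices does not increase the right-hand sides, and the left-hand side is continuous at $\varepsilon=0$. We may thus assume that $Z_t=Z_0-tV$ satisfies $X_t=Z_tZ_t'>0$ on $[0,1]$.

For $U\ge0$, put $U_0=(I+tU)^{-1}U\ge0$. Then

$$\operatorname{tr}(-U\dot X_t-UX_tU)=\|V\|^2-\|V-UZ_t\|^2,\qquad V-UZ_t=(I+tU)(V-U_0Z_0).$$

Multiplication by $I+tU$ does not decrease the norm, so $\psi_{X_t}(-\dot X_t)\le\phi(Z_0,Z_1)$. Reversing the path gives $\psi_{X_t}(\dot X_t)\le\phi(Z_1,Z_0)$. By Lemma 4, $\|\frac d{dt}X_t^{1/2}\|^2$ is at most the right-hand side of (11) for every $t$. Integration proves (11).

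For (12), let $0<\Theta\le I$ and take $U=I-\Theta$. Since $\|\Theta Z_0-Z_1\|\le\|\Theta^{1/2}Z_0-\Theta^{-1/2}Z_1\|$,

$$\phi_{\rm b}(Z_0,Z_1)\ge\operatorname{tr}(I-\Theta)X_0+\operatorname{tr}(I-\Theta^{-1})X_1. \tag{13}$$

Given any $\Theta>0$, apply (13) to $(Z_0,Z_1)$ with $\min(\Theta,1)$ and to $(Z_1,Z_0)$ with $\min(\Theta^{-1},1)$. The two lower bounds add up to the right-hand side of (13) for this $\Theta$. By [16, Theorems 1 and 2(i)], its supremum over $\Theta>0$ is $\min_O\|X_0^{1/2}-X_1^{1/2}O\|^2$, taken over orthogonal $O$. The inequality $\||F|-|G|\|^2\le2\|F-G\|^2$ of [10] completes the proof. ∎

**Lemma 6.** *Let $\mathcal E$ be positive definite. If $\gamma^2>\kappa\gamma_0^2$, then (5) holds for some $U_{ij}>0$. If $\gamma^2>4\gamma_0^2$, it holds for some $0<U_{ij}<I$.*

*Proof.* As (5) is strict, it suffices to find $U_{ij}\ge0$. The value $\mathcal E_U(z)$ is concave in $U$. Hence the quadratic forms bounded above by $\mathcal E_U-\gamma^{-2}\|\cdot\|_P^2$ for some $U_{ij}\ge0$ make up a convex set.

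Suppose this set contains no positive definite form. By separation, there is a nonzero matrix $Z$, with block rows $Z_i$, such that $\mathcal E_U(Z)\le\gamma^{-2}\|Z\|_P^2$ for all $U_{ij}\ge0$. Maximizing over $U$ gives

$$\sum_i\|Z_i\|_{S_i}^2+\sum_{\mathbf E}g_{ij}\phi(Z_i,Z_j)\le\gamma^{-2}\|Z\|_P^2 .$$

Put $H_i=|Z_i|$. Replacing $Z_i$ by $H_i$ preserves the sensor terms. It also preserves $\|Z\|_P$, since $P$ is block diagonal. By (11) and $g_{ij}=g_{ji}$,

$$0<\mathcal E(H)\le\kappa\gamma^{-2}\|H\|_P^2\le\kappa\gamma^{-2}\gamma_0^2\,\mathcal E(H),$$

a contradiction. The second claim follows in the same way from (12). ∎

These lemmas combine to give the first main result.

**Theorem 1.** *Let $A=aI$ with $a\ge0$, let $B$ be arbitrary, and let $\sum_iS_i>0$. Then*

$$\gamma_0^2\le\gamma_{\rm opt}^2\le\gamma_+^2\le\kappa\gamma_0^2,\qquad\gamma_{\rm b}^2\le4\gamma_0^2 .$$

*Proof.* Apply (6) to $z(t)=e^{at}\zeta$. By P1 its last term is $o(\sqrt T)$. Dividing by $(\int_0^Te^{2at}dt)^{1/2}\ge\sqrt T$ and letting $T\to\infty$ gives $\|\zeta\|_P^2\le\gamma^2\mathcal E(\zeta)$. Thus $\gamma_0\le\gamma_{\rm opt}$. The other inequalities follow from Lemmas 1, 2 and 6. ∎

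For a general plant, observability may come from the dynamics, and $\sum_iS_i$ may be singular. The loss is still independent of the network.

**Theorem 2.** *Let $A$ have no eigenvalues on the imaginary axis, let $P=I$, and let $S_i\le\bar sI$ for all $i$. Then $\gamma_+^2\le\gamma_{\rm b}^2\le K(1+\gamma_{\rm opt}^2)$, where $K$ depends only on $A$, $B$ and $\bar s$.*

*Proof.* All constants $K_m$ below depend only on $A,B,\bar s$. Let $\Pi$ be the spectral projection onto the stable subspace of $A$, and put

$$\tilde S_i=\int_{-1}^0e^{A't}S_ie^{At}dt+\Pi'\Pi,\qquad 
\tilde Y_i=\int_{-1}^0(1+t)e^{A't}S_ie^{At}dt+\int_0^\infty e^{A't}\Pi'\Pi e^{At}dt .$$

Let $\tilde{\mathcal E}$ be $\mathcal E$ with $\tilde S_i$ in place of $S_i$.

Suppose the level $\gamma^2$ is attained, and let $\zeta_i\in\ker\Pi$. Apply (6) to $z_i(t)=Re^{A(t-T)}\zeta_i$, with a scalar $R>0$. As $T\to\infty$, the initial states tend to zero. By P2, the last term of (6) is then eventually bounded by a constant independent of $R$. Letting $T\to\infty$ and then $R\to\infty$ yields

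$$\int_{-\infty}^0\|e^{At}\zeta\|^2dt\le\gamma^2\int_{-\infty}^0\mathcal E(e^{At}\zeta)\,dt ,$$

where $e^{At}$ acts on each block. The entries of $e^{At}(I-\Pi)$ span a finite-dimensional space of analytic functions, on which the norms of $\mathcal L_2(-\infty,0]$ and $\mathcal L_2[-1,0]$ are equivalent. Hence $\|\zeta\|^2\le K_1\gamma^2\tilde{\mathcal E}(\zeta)$.

For an arbitrary $z$, put $\zeta_i=(I-\Pi)z_i$. We have $\sum_i\|\Pi z_i\|^2\le\tilde{\mathcal E}(z)$ and $\tilde S_i\le K_2I$, so $\tilde{\mathcal E}(\zeta)\le K_3\tilde{\mathcal E}(z)$. Therefore

$$\|z\|^2\le K_4(1+\gamma^2)\tilde{\mathcal E}(z). \tag{14}$$

Integration by parts gives $A'\tilde Y_i+\tilde Y_iA=S_i-\tilde S_i$. Also $0\le\tilde Y_i\le K_5\tilde S_i$, whence $\tilde Y_iBB'\tilde Y_i\le K_6\tilde S_i$ for some $K_6\ge1$. With $\rho=1/(2K_6)$ and $Y_i=\rho\tilde Y_i$,

$$S_i-A'Y_i-Y_iA-Y_iBB'Y_i\ge\tfrac\rho2\tilde S_i .$$

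Apply the second part of Lemma 6 with the sensor matrices $\frac\rho2\tilde S_i$. Take $M_i$ slightly below $\frac\rho2\tilde S_i+\sum_jg_{ij}U_{ij}$, and add a small multiple of $I$ to $Y_i$. By (14), this satisfies (2), (3) at every level above $8\rho^{-1}K_4(1+\gamma^2)$. ∎

## IV. Construction of a Worst-Case Network

In this section $A=aI$, with a fixed $a\ge0$. We first find a direction in which Lemma 4 is nearly an equality. We then build a network whose links all point in rotated copies of that direction. Finally, we give an observer that approaches the lower bound.

For $\Sigma=\operatorname{diag}[\sigma_k]>0$ and a skew-symmetric $\Omega$, write

$$X=\Sigma^2,\qquad\Delta=\Omega X-X\Omega,\qquad\Lambda=\operatorname{diag}[\lambda_k],\quad\lambda_k=2\sum_{l\ne k}\Omega_{kl}^2\Big(1-\frac{\sigma_l}{\sigma_k}\Big).$$

**Lemma 7.** *For every $\varepsilon>0$ there exist $n$, $\Sigma$ and $\Omega$, with $\Omega_{kl}\ne0$ for all $k\ne l$, such that*

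$$\operatorname{tr}\Lambda X=1,\qquad\operatorname{tr}\Lambda_-X<\varepsilon,\qquad\tfrac12\big(\psi_X(\Delta)+\psi_X(-\Delta)\big)<\tfrac1\kappa+\varepsilon .$$

*Proof.* We use the notation of the proof of Lemma 4. Let $t_k=k\eta$ for $k=1,\dots,n$, where $\eta>0$, and let $f=(b+p)/(2b)$. Choose

$$r_{kl}=1,\qquad\bar r_{kl}=0,\qquad\delta_{kk}=0,\qquad\delta_{kl}=-f(t_k-t_l)\quad(k\ne l).$$

Set $\Omega_{kl}=\Delta_{kl}/(\sigma_l^2-\sigma_k^2)$ for $k\neq l$. The function $\mu=hf^2$ is positive, even and exponentially decaying. By (9),

$$\mathsf h_X(\Delta)=\sum_{k\ne l}\mu(t_k-t_l),\qquad F=n+\tfrac12\sum_{k\ne l}(b-p)(t_k-t_l).$$

Multiply by $\eta/n$, let $n\to\infty$, and then let $\eta\to0$. The first expression tends to $\int\mu>0$. The second tends to $\frac12(\hat b(0)-\hat p(0))$, which is zero by (10). Thus $F<\varepsilon\mathsf h_X(\Delta)$ for a small fixed $\eta$ and all large $n$. By (7) and (8),

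$$\tfrac12\big(\psi_X(\Delta)+\psi_X(-\Delta)\big)<\big(\tfrac1\kappa+\varepsilon\big)\mathsf h_X(\Delta).$$

Since $\Omega_{kl}^2(\sigma_k-\sigma_l)^2=\mu(t_k-t_l)$,

$$\lambda_k\sigma_k^2=\sum_{l\ne k}\mu(t_k-t_l)\Big(1+\coth\frac{t_k-t_l}2\Big).$$

The terms containing $\coth$ are odd in $k-l$, so $\operatorname{tr}\Lambda X=\mathsf h_X(\Delta)$. For each $k$, those with $|k-l|\le\min(k-1,n-k)$ cancel, and the rest form an exponentially decaying tail. Hence $\operatorname{tr}\Lambda_-X$ stays bounded as $n\to\infty$ with $\eta$ fixed, whereas $\mathsf h_X(\Delta)\to\infty$. Take $n$ large and rescale $\Omega$ so that $\mathsf h_X(\Delta)=1$. ∎

Fix such $\Sigma$ and $\Omega$. Let $dO$ be the Haar probability measure on the orthogonal group $\mathrm O(n)$. Call a square-integrable $z:\mathrm O(n)\to\mathbb R^n$ *even* if $z(O\Gamma)=z(O)$ for every diagonal matrix $\Gamma$ with entries $\pm1$. Define

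$$\mathcal D_\tau(z)=\frac3{\tau^3}\int_0^\tau\!\!\int\|z(Oe^{t\Omega})-z(O)\|^2\,dO\,dt .$$

**Lemma 8.** *For every $\varepsilon'>0$ and all sufficiently small $\tau>0$, every even $z$ satisfies*

$$\mathcal D_\tau(z)\ge\int z'O(\Lambda-\varepsilon'I)O'z\,dO .$$

*Proof.* Let $\partial_\Omega$ be the derivative along $t\mapsto Oe^{t\Omega}$. Let $\partial_{kl}$ be the analogous derivative for the skew-symmetric matrix $J_{kl}$ whose only nonzero entries are $1$ at $(k,l)$ and $-1$ at $(l,k)$. We first show that

$$\int\|\partial_\Omega z\|^2dO\ge\int z'O\Lambda O'z\,dO \tag{15}$$

for every even $z$ for which the left-hand side is finite.

By evenness, the left-hand side is unchanged when $\Omega$ is replaced by $\Gamma\Omega\Gamma$. These matrices span all skew-symmetric matrices, since the average of $\Gamma_{kk}\Gamma_{ll}\,\Gamma\Omega\Gamma$ is $\Omega_{kl}J_{kl}$. So all first derivatives of $z$ are square-integrable, and averaging over $\Gamma$ gives

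$$\int\|\partial_\Omega z\|^2dO=\sum_{k<l}\Omega_{kl}^2\int\|\partial_{kl}z\|^2dO .$$

Put $\zeta=O'z$. On a circle $t\mapsto Oe^{tJ_{kl}}$,

$$\|\partial_{kl}z\|^2\ge(\dot\zeta_k+\zeta_l)^2+(\dot\zeta_l-\zeta_k)^2 .$$

Evenness makes $\zeta_k$ and $\zeta_l$ change sign under $t\mapsto t+\pi$, so they contain only odd harmonics. Let $\alpha,\beta$ be the moduli of their $m$th Fourier coefficients. Since $|m|\ge1$, this harmonic contributes at least

$$(|m|\alpha-\beta)^2+(|m|\beta-\alpha)^2\ge2(\alpha-\beta)^2\ge2\Big(1-\frac{\sigma_l}{\sigma_k}\Big)\alpha^2+2\Big(1-\frac{\sigma_k}{\sigma_l}\Big)\beta^2 .$$

Summing over $m$, integrating over the circles and summing over $k<l$ proves (15).

Now suppose the lemma fails for functions $z_\tau$ of unit norm along a sequence $\tau\to0$. Then $\mathcal D_\tau(z_\tau)$ is bounded. In the spectral representation of the unitary group of translations by $e^{t\Omega}$, the form $\mathcal D_\tau$ has the multiplier

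$$\frac6{\tau^2}\Big(1-\frac{\sin\tau\omega}{\tau\omega}\Big).$$

This is at least a positive constant times $\min(\omega^2,\tau^{-2})$, and it tends to $\omega^2$ locally uniformly.

The first property shows that translation by $e^{t\Omega}$ moves $z_\tau$ by $O(|t|+\tau)$ in norm. The same holds for each $e^{t\Gamma\Omega\Gamma}$. Every rotation near the identity is a product of a fixed number of such factors with small $t$. By the Kolmogorov–Riesz compactness criterion, a subsequence of $z_\tau$ converges in norm to an even $z$.

The second property, applied on bounded frequency intervals, gives

$$\int\|\partial_\Omega z\|^2dO\le\liminf\mathcal D_\tau(z_\tau)\le\int z'O\Lambda O'z\,dO-\varepsilon',$$

which contradicts (15). ∎

**Lemma 9.** *For every $\varepsilon>0$ there is a network, with a block diagonal weight $P$ and $S_i>0$, for which $\gamma_0\le1$ and $\gamma_+^{-2}<1/\kappa+3\varepsilon$.*

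*Proof.* Take $\Sigma,\Omega$ from Lemma 7, $\varepsilon'=\varepsilon/\operatorname{tr}X$, and a small $\tau$ as in Lemma 8. Partition the orbit $\{OXO'\}$ into finitely many cells of positive measure and small diameter. These cells are the nodes. Let $i(O)$ be the cell containing $OXO'$. For $i\ne j$ put

$$\pi_{ij}=\frac3{\tau^3}\int_0^\tau\operatorname{meas}\{O:\ i(O)=i,\ i(Oe^{t\Omega})=j\}\,dt,\qquad g_{ij}=\frac{\pi_{ij}+\pi_{ji}}2,$$

and link the nodes with $g_{ij}>0$. Define

$$P_i=\int_{i(O)=i}O\Lambda_+O'\,dO,\qquad S_i=\int_{i(O)=i}O(\Lambda_-+\varepsilon'I)O'\,dO,\qquad C_i=S_i^{1/2},\qquad D_i=I.$$

The link terms of $\mathcal E(z)$ add up to $\mathcal D_\tau$ of the even function $O\mapsto z_{i(O)}$. If they vanish, this function is invariant under all $\Gamma$ and all $e^{t\Gamma\Omega\Gamma}$, and so is constant. The graph is therefore connected. Lemma 8 gives $\mathcal E(z)\ge\|z\|_P^2$, that is, $\gamma_0\le1$.

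Let $Z_i$ be the positive square root of a point of cell $i$. By Lemma 2,

$$\gamma_+^{-2}\|Z\|_P^2\le\sum_i\|Z_i\|_{S_i}^2+\sum_{\mathbf E}g_{ij}\phi(Z_i,Z_j). \tag{16}$$

For nonsingular $Z_0$ we have $\phi(Z_0,Z_1)=\psi_{Z_0Z_0'}(VZ_0'+Z_0V')$. This is continuous and invariant under simultaneous orthogonal conjugation. As the cell diameters tend to zero, $\|Z\|_P^2\to\operatorname{tr}\Lambda_+X\ge1$, and the sensor sum tends to $\operatorname{tr}\Lambda_-X+\varepsilon<2\varepsilon$. The link sum tends to

$$\frac3{2\tau^3}\int_0^\tau\big(\phi(\Sigma,\Sigma_t)+\phi(\Sigma,\Sigma_{-t})\big)dt,\qquad\Sigma_t=e^{t\Omega}\Sigma e^{-t\Omega}.$$

Since $\psi_X$ is positively homogeneous of degree two, $\phi(\Sigma,\Sigma_{\pm t})=t^2\psi_X(\mp\Delta)+o(t^2)$. By Lemma 7, the last integral is below $1/\kappa+\varepsilon$ for small $\tau$. Fix such a $\tau$, take a fine enough partition, and apply (16). ∎

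It remains to show that an actual estimator realizes this gap.

**Theorem 3.** *For every $a\ge0$ and $\kappa'<\kappa$ there exist a plant with $A=aI$, $B=I$, a reciprocal network and a block diagonal $P>0$ for which observers (4) with constant gains attain a level $\gamma^2$ with $\kappa'\gamma^2<\gamma_+^2$. Consequently, over all dimensions, networks and weights covered by Theorem 1,*

$$\sup\ \gamma_+^2/\gamma_{\rm opt}^2=\kappa .$$

*Proof.* Start from the network of Lemma 9. Enlarge the state to $x=(x^0,x^1,\dots,x^N)$, with all blocks in $\mathbb R^n$. Block $0$ keeps its sensors and cost weights. Every node $j$ also measures $y_j^i=x^i+v_j^i$ for $i\ge1$, and these blocks have zero cost weight. The $g_{ij}$ are unchanged.

This enlargement does not decrease $\gamma_+$. For $z$ supported on block $0$, replacing each $U_{ij}$ by its $(0,0)$ block can only increase $\mathcal E_U(z)$, and Lemma 2 applies.

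Let $\nu_{ij}=c_{ij}-\hat x_i$, with superscripts denoting blocks. Consider the following observers, which have the form (4):

$$\dot{\hat x}_i^0=a\hat x_i^0+k_1\Big(C_i'(y_i^0-C_i\hat x_i^0)+\sum_jg_{ij}\big(\nu_{ij}^0-k_3^{-1}\nu_{ij}^i\big)\Big),$$

$$\dot{\hat x}_j^i=a\hat x_j^i+k_2\big(y_j^i-\hat x_j^i+k_3\nu_{ji}^0\big),\qquad i\ge1 .$$

The term $\nu_{ji}^0$ is omitted unless $(j,i)\in\mathbf E$. Thus node $j$ uses block $i$ to return its innovation to node $i$. In the Laplace domain, with $G(s)=k_2/(s-a+k_2)$,

$$k_3^{-1}\nu_{ij}^i=G\nu_{ji}^0+k_3^{-1}\big(G(v_j^i-v_i^i)+g_{ij}^{-1/2}\epsilon_{ij}^i\big). \tag{17}$$

Suppose first that the left-hand side of (17) equals $\nu_{ji}^0$ exactly. Let $\Phi z$ stack the vectors $C_iz_i$ and $g_{ij}^{1/2}(z_i-z_j)$, so that $\|\Phi z\|^2=\mathcal E(z)$ for the original network. Let $d$ stack the $v_i^0$ and $\epsilon_{ij}^0$. Then

$$\dot e^0=ae^0-\mathbf 1\otimes w^0-k_1\Phi'(\Phi e^0-d),$$

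and hence

$$\frac1{k_1}\frac d{dt}\|e^0\|^2\le-\mathcal E(e^0)+\|d\|^2+\frac{(2a+1)\|e^0\|^2+N\|w^0\|^2}{k_1}.$$

The form $\mathcal E$ is positive definite and dominates $P$. For a large $k_1$, this ideal system is therefore stable and attains a level below $1+\varepsilon$. Fix such a $k_1$.

The actual system differs from the ideal one by the terms $(G-1)\nu_{ji}^0$ and the last term of (17). Both enter through the stable, strictly proper ideal system. The product of a fixed stable strictly proper transfer matrix with $G-1=-(s-a)/(s-a+k_2)$ has $H_\infty$ norm $O(1/k_2)$. By the small gain theorem, the whole error system is internally stable for large $k_2$. Its gain to the weighted error tends to the ideal gain as $k_2,k_3\to\infty$.

Some constant gains thus attain a level below $1+\varepsilon$. By internal stability, this remains true after a small multiple of $I$ is added to $P$, which cannot decrease $\gamma_+$. Since $\gamma_+^{-2}<1/\kappa+3\varepsilon$ and $\varepsilon$ is arbitrary, the first claim follows. Theorem 1 gives the matching upper bound. ∎

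## V. The Cost of Scalar Error Weights

The program of [1] ties $M_i$ to the local attenuation level and so makes it a multiple of $I$. For bounded degrees, this at worst squares the global level.

**Theorem 4.** *Under the assumptions of Theorem 1, let $P=I$ and $g_{ij}=1$, and let every node have at most $\bar l$ neighbours. Then*

$$\gamma_{\rm s}^2\le256\,\bar l\,(1+6\gamma_{\rm opt}^2)^2 .$$

*Proof.* Let $l_i$ be the degree of node $i$. For $0<u<1$ put

$$\Theta_i=\min(S_i/l_i,\,1/4),\qquad U_{ij}=u(I-\Theta_i),\qquad r_i=ul_i .$$

Then $r_iI\le S_i+\sum_jU_{ij}$. So (2) holds with a small $Y_i$ after an arbitrarily small decrease of $r_i$. Let $\delta_{ij}=z_i-z_j$. By reciprocity, the left-hand side of (3) is at least

$$u\sum_{\mathbf E}\big(\|\delta_{ij}\|^2+z_i'\Theta_iz_i-2z_i'\Theta_i\delta_{ij}\big)-u^2\bar l\|z\|^2\ \ge\ \frac u2\check{\mathcal E}(z)-u^2\bar l\|z\|^2, \tag{18}$$

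where $\check{\mathcal E}$ is $\mathcal E$ with $l_i\Theta_i$ in place of $S_i$. Here we used $2z_i'\Theta_i\delta_{ij}\le\frac12z_i'\Theta_iz_i+\frac12\|\delta_{ij}\|^2$, which holds because $\Theta_i\le I/4$.

Split $z_i=z_i^-+z_i^+$ orthogonally, with $z_i^+$ in the spectral subspace where $S_i>l_i/4$. Then $\|z^+\|^2\le4\check{\mathcal E}(z)$, and

$$\mathcal E(z^-)\le\sum_i\|z_i^-\|_{S_i}^2+3\sum_{\mathbf E}\|\delta_{ij}\|^2+6\sum_il_i\|z_i^+\|^2\le24\,\check{\mathcal E}(z).$$

Hence $\|z\|^2\le K\check{\mathcal E}(z)$ with $K=24\gamma_0^2+4$. For $u=1/(4K\bar l)$, expression (18) is at least $\|z\|^2/(16K^2\bar l)$. The claim follows from $\gamma_0\le\gamma_{\rm opt}$. ∎

## VI. Illustrative Example

This example shows that the exponent in Theorem 4 cannot be lowered. Take $N=n=2$, $A=aI$ with $a\ge0$, $B=I$, $P=I$, $g_{12}=g_{21}=1$ and $D_i=1$. The two sensors are nearly parallel:

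$$C_1=[\,\theta\ \ \sqrt{1-\theta^2}\,],\qquad C_2=[\,-\theta\ \ \sqrt{1-\theta^2}\,],\qquad0<\theta<\tfrac12 .$$

The form $\mathcal E$ splits over the two subspaces $z_2=\pm\operatorname{diag}[1,-1]z_1$. On each it has trace $5$, and the determinants are $4\theta^2$ and $4(1-\theta^2)$. Therefore

$$\gamma_0^2=\frac{5+\sqrt{25-16\theta^2}}{8\theta^2}\le\frac5{4\theta^2}.$$

By Theorem 1, the levels $\gamma_{\rm opt}^2$, $\gamma_+^2$ and $\gamma_{\rm b}^2$ are all of order $\theta^{-2}$.

Now consider any feasible point with $M_i=r_iI$. Let

$$u_1=(\sqrt{1-\theta^2},-\theta)',\qquad u_2=(\sqrt{1-\theta^2},\theta)',\qquad u_0=(0,1)',$$

so that $C_iu_i=0$ and $u_2-u_1=2\theta u_0$. Put

$$\alpha=u_0'(U_{12}+U_{21})u_0,\qquad\beta=u_2'U_{12}u_2+u_1'U_{21}u_1,\qquad\rho=u_1'U_{12}u_1+u_2'U_{21}u_2 .$$

Condition (2) gives $r_1+r_2<\rho$. Condition (3) at $z=(u_0,u_0)$ gives $\alpha<r_1+r_2$. By the triangle inequality, $\sqrt\alpha<\sqrt\rho\le\sqrt\beta+2\theta\sqrt\alpha$, so $\alpha\le\beta/(1-2\theta)^2$.

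Finally, evaluate (3) at $z=(u_2,u_1)$ and use $r_1+r_2<\rho$:

$$2\gamma^{-2}<4\theta^2\alpha-\|U_{12}u_2\|^2-\|U_{21}u_1\|^2\le\frac{4\theta^2\beta}{(1-2\theta)^2}-\frac{\beta^2}2\le\frac{8\theta^4}{(1-2\theta)^4}.$$

Thus $\gamma_{\rm s}^2\ge(1-2\theta)^4/(4\theta^4)$, which is of order $\gamma_{\rm opt}^4$ as $\theta\to0$. Table I evaluates the bounds. Its last three rows concern the level that each program certifies, which may exceed the squared gain of the filter it returns.

**Table I. Proved bounds for $\theta=0.01$**

| Design | Level |
|---|---|
| Any admissible estimator | $\gamma_{\rm opt}^2\ge1.2\times10^4$ |
| Arbitrary positive definite weights | $\gamma_+^2\le3.4\times10^4$ |
| Matrix error weights with beliefs | $\gamma_{\rm b}^2\le5\times10^4$ |
| The program of [1] | $\gamma_{\rm s}^2\ge2.3\times10^7$ |

## VII. Conclusions

We have determined how far the global level in [1] can be improved for reciprocal networks that exchange full estimates, block diagonal costs and $A=aI$, $a\ge0$. Replacing the scalar error weights by matrices can reduce the certified level to the order of its square root. With arbitrary positive definite weights, no causal estimator improves on the certified level by more than the factor $\kappa=2.687\ldots$, and constant-gain observers can approach this factor. For plants without imaginary poles, with bounded sensor gains and $P=I$, the loss is again bounded independently of the network, up to an additive constant.

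If the belief constraint $U_{ij}<I$ is kept, Theorems 1 and 3 place the worst-case factor in $[\kappa,4]$; we have not determined its exact value. Non-reciprocal links, partial exchange of estimates and disagreement costs lie outside these results.
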